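\documentclass[a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\subject{Technical Report}
\title{Short Proofs for Convergence Rate Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{The $(m,K)$ Stability Criterion and the Abstraction Behind It}
\maketitle

\paragraph{Abstract}
A convergence rate abstraction bounds the state of a control loop by a scalar that is multiplied by $\rho_0$ when the controller runs and by $\rho_1\ge\rho_0$ when it is skipped. Gaukler, Rheinfels, Ulbrich and Roppenecker showed that an undisturbed loop with such an abstraction is exponentially stable under $(m,K)$-weak execution if $\rho_0^m\rho_1^{K-m}<1$. We prove this criterion at full strength by deleting factors from a product, which also lowers their overshoot factor to the best possible value. A single induction then constructs the abstraction for globally Lipschitz, globally exponentially stable nominal dynamics whose other modes deviate by a linearly bounded amount. It keeps the nominal rate for linear systems and achieves every slower rate for nonlinear ones. The original report also asserts the nominal rate for nonlinear systems, with a proof sketch. A scalar example shows that this assertion is false.

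\section{Motivation}

A controller that shares a processor or a network will occasionally miss its turn. The $(m,K)$ model \cite{HR95} limits these misses by requiring $m$ regular executions in every window of $K$ periods. To decide whether the loop tolerates this, Gaukler et al.\ \cite{GRUR19} replace its dynamics by a scalar bound, called a \emph{convergence rate abstraction}, and analyze only that bound.

Their development culminates in the exponential stability criterion for $(m,K)$-weak execution \cite[Theorem~7.2]{GRUR19}, which we regard as the main theorem. Its derivation counts skips using floor and remainder functions, forms a piecewise majorant, evaluates limits to find a candidate rate, and validates the candidate by a maximization. The abstraction itself is obtained from nominal stability in two further stages \cite[Theorems~3.4 and~6.2]{GRUR19}. For nonlinear systems, the first stage is explicitly left as a sketch.

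\subsection{Problem Illustration}

Suppose that a regular execution halves the bound, a skip doubles it, and at most four of any ten periods are skipped. Every full window then multiplies the bound by at most $1/4$, so the rate per period is $4^{-1/10}\approx0.87$. Measured against this rate, full windows cost nothing, and neither do regular executions. Only the at most four skips of the last, unfinished window remain. They give an overshoot factor of $(2\cdot4^{1/10})^4\approx27.9$, whereas the formula in \cite{GRUR19} gives $256$.

\subsection{Solution Statement}

This observation is already the proof of the main theorem (Theorem~\ref{thm:main}). Like the original statement, it assumes a valid abstraction and nothing else about the dynamics. Section~\ref{sec:mk} can therefore be read directly after Section~\ref{sec:problem}.

So that no work is hidden in this hypothesis, we also construct the abstraction from Assumptions~\ref{ass:lip}--\ref{ass:dev} below (Theorem~\ref{thm:exist}). One induction replaces both original stages. For nonlinear systems it requires an arbitrarily small loss in the rate. In this respect it proves less than \cite[Theorem~3.4]{GRUR19} asserts, and Theorem~\ref{thm:counter} shows that the loss cannot be avoided. The main theorem is not affected. None of our proofs uses a result from the literature.

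\section{Notation}
\begin{itemize}
\item $\N:=\{1,2,\dots\}$ and $\N_0:=\N\cup\{0\}$. Time indices $k$ range over $\N_0$.
\item $|x|$ is the Euclidean norm of $x\in\R^n$.
\item For a map $f$, we write $f^j$ for its $j$-th iterate, with $f^0$ the identity.
\item Empty products and $0^0$ equal $1$.
\end{itemize}

\section{Problem Statement for Weak Execution}\label{sec:problem}

\subsection{Problem Setting}

\paragraph{Given} As in \cite{GRUR19}, the closed loop is
\begin{equation}\label{eq:sys}
x_{k+1}=A_{\sigma_k}(x_k)+w_k,\qquad x_0\in\R^n,\quad \sigma_k\in\Sigma,
\end{equation}
with disturbance $w_k\in\R^n$ and maps $A_\sigma\colon\R^n\to\R^n$. The mode $0\in\Sigma$ stands for regular execution, and we abbreviate $f:=A_0$. The following assumptions serve only to construct an abstraction.

\begin{assumption}[Lipschitz Continuity]\label{ass:lip}
There is $L\ge0$ with $|f(x)-f(y)|\le L|x-y|$ for all $x,y\in\R^n$.
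\end{assumption}

\begin{assumption}[Nominal Exponential Stability]\label{ass:exp}
There are $\alpha\ge1$ and $\rho\in(0,1)$ with $|f^j(x)|\le\alpha\rho^j|x|$ for all $x\in\R^n$ and $j\in\N_0$.
\end{assumption}

\begin{assumption}[Bounded Deviation]\label{ass:dev}
There are $\gamma_\sigma\ge0$, with $\gamma_0=0$, such that $|A_\sigma(x)-f(x)|\le\gamma_\sigma|x|$ for all $x\in\R^n$ and $\sigma\in\Sigma$.
\end{assumption}

These are the hypotheses of \cite[Theorems~3.4 and~6.2]{GRUR19}, except that we need neither differentiability nor Lipschitz continuity of the other modes. Assumption~\ref{ass:dev} holds trivially for $\Sigma=\{0\}$.

\subsection{Goal}

We want to find a scalar bound of the following kind \cite[Definition~6.1]{GRUR19} and to deduce stability from it.

\begin{definition}[Convergence Rate Abstraction]\label{def:abs}
Positive numbers $\alpha$, $\beta$ and $\rho_\sigma$, $\sigma\in\Sigma$, form an \emph{abstraction} of \eqref{eq:sys} if, along every trajectory, the sequence
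\begin{equation}\label{eq:abs}
v_{k+1}=\rho_{\sigma_k}v_k+\beta|w_k|,\qquad v_0=\alpha|x_0|,
\end{equation}
satisfies $|x_k|\le v_k$ for all $k$.
\end{definition}

\section{Related Work and Contribution}

Weighted geometric means of growth rates are a standard stability test. Hassibi, Boyd and How \cite{HBH99} use them for systems whose modes occur at prescribed rates. According to \cite[Section~7]{GRUR19}, the condition $\rho_0^m\rho_1^{K-m}<1$ appears for linear systems and quadratic Lyapunov-like functions in van Horssen et al.\ \cite[Theorem~2]{Hor16}. We rely on that account and have not compared the proof given there. Nonlinear loops are treated by scalar estimates in \cite{HLZ19} and by graphs of admissible sequences in \cite{HLA20}.

Cutting time into windows is also standard, and it is the first step in \cite{GRUR19}. What shortens our proof is that every factor is divided by the target rate beforehand. Factors can then simply be deleted, so the skip count, the majorant, the limits and the maximization all disappear. The argument is elementary, and we do not exclude that it is folklore.

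The usual way from nominal stability to a bound under disturbance is a converse Lyapunov theorem. One constructs a function, proves its upper and lower bounds, its decrease and its Lipschitz property, and finishes with a comparison argument. The sketch in \cite{GRUR19} follows this plan, starting from \cite[Theorem~2.7]{BCS18}. Our induction hypothesis amounts to $\sup_j r^{-j}|f^j(x_k)|\le v_k$. This supremum is not new: it is the discrete form of Yoshizawa's construction \cite{Yos66} and, for linear maps, of the norm of Rota and Strang \cite{RS60}. Likewise, a horizon long enough to absorb the overshoot is familiar from finite-step Lyapunov functions \cite{GW14}. The saving is that we propagate the inequality directly. No property of the supremum has to be established, and the linear case, the nonlinear case and the irregular modes are covered together.

For undisturbed differential equations, Jagt and Peet \cite{JP26} show that Lyapunov functions can certify a decay rate without any loss. Our counterexample concerns the additional demand that disturbances enter with a fixed linear gain. It rests on the classical gap between stability and stability under integrable perturbations, studied by Vrko\v{c} \cite{Vrk59}.

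\section{Abstractions for General Weak Execution}

\subsection{Construction by One Induction}

The idea is to let $v_k$ bound the whole nominal continuation of $x_k$, and not just $x_k$ itself.

\begin{theorem}[Existence of Abstractions]\label{thm:exist}
Let Assumptions~\ref{ass:lip}--\ref{ass:dev} hold, and choose $r$ and $\beta$ in one of two ways:
\begin{enumerate}
\item[(a)] If $f$ is linear, take $r:=\rho$ and $\beta:=\alpha$.
\item[(b)] In general, take any $r\in(\rho,1)$, any $N\in\N$ with $\alpha\rho^N\le r^N$, and $\beta:=\max_{0\le j<N}(L/r)^j$.
\end{enumerate}
Then $\alpha$, $\beta$ and $\rho_\sigma:=r+\beta\gamma_\sigma$ form an abstraction of \eqref{eq:sys}.
\end{theorem}

\begin{proof}
Put $N:=\infty$ in case (a). In both cases, $f^j$ has Lipschitz constant $\beta r^j$ for $j<N$. We show by induction on $k$ that
\begin{equation}\label{eq:ind}
|f^j(x_k)|\le r^jv_k\qquad\text{for all }j\in\N_0.
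\end{equation}
The instance $j=0$ is the assertion. For $k=0$, \eqref{eq:ind} follows from Assumption~\ref{ass:exp}.

Suppose that \eqref{eq:ind} holds at time $k$. Then $|x_{k+1}-f(x_k)|\le\gamma_{\sigma_k}v_k+|w_k|$, so for $j<N$,
\[
|f^j(x_{k+1})|\le|f^{j+1}(x_k)|+\beta r^j\bigl(\gamma_{\sigma_k}v_k+|w_k|\bigr)\le r^jv_{k+1}.
\]
In particular $|x_{k+1}|\le v_{k+1}$. For $j\ge N$, this gives $|f^j(x_{k+1})|\le\alpha\rho^jv_{k+1}\le r^jv_{k+1}$.
\end{proof}

\subsection{Why Nonlinear Systems Need a Slower Rate}

\paragraph{Expectation} Theorems~3.4 and~3.6 of \cite{GRUR19} assert that, for $\Sigma=\{0\}$, the rate $r=\rho$ is also possible for nonlinear, continuously differentiable $f$. This fails already in dimension one, even if $\alpha$ may be enlarged.

\begin{theorem}[Failure at the Nominal Rate]\label{thm:counter}
Let $\Sigma=\{0\}$, $\rho:=e^{-\pi}$ and
\[
f(x):=\begin{cases}\rho x,&x\le1,\\ \rho x\bigl(1+\sin^2(\ln x)\bigr),&x\ge1.\end{cases}
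\]
Then $f$ is continuously differentiable and satisfies Assumptions~\ref{ass:lip} and~\ref{ass:exp} with $L=3\rho$ and $\alpha=1/\rho$. However, no constants $\alpha',\beta>0$ form an abstraction together with $\rho_0=\rho$.
\end{theorem}

\begin{proof}
\emph{The assumptions hold.} For $x\ge1$,
\[
f'(x)=\rho\bigl(1+\sin^2(\ln x)+\sin(2\ln x)\bigr)\in[0,3\rho],
\]
and this equals $\rho$ at $x=1$. So $f$ is continuously differentiable, nondecreasing and $3\rho$-Lipschitz. Moreover, $f(\rho^i)=\rho^{i+1}$ for all $i\in\Z$. For $x>0$, choose $i$ with $x\le\rho^i<x/\rho$. Monotonicity gives $0\le f^j(x)\le\rho^{i+j}\le\rho^{j-1}x$. For $x\le0$ we have $f^j(x)=\rho^jx$.

\emph{Unit kicks cause exponential growth.} On $[1,\infty)$, the map $g:=f/\rho$ is continuous and nondecreasing. It satisfies $g(y)\ge y$, with equality exactly at the points $p_i:=e^{i\pi}$, $i\in\N_0$. Hence every orbit of $g$ starting in $(p_i,p_{i+1}]$ stays in that interval and converges to $p_{i+1}$. Once it exceeds $p_{i+1}-1$, adding $1$ moves it into $(p_{i+1},p_{i+2}]$. For any $J\in\N$, repeating this $J$ times yields a time $T$ and inputs $u_0,\dots,u_{T-1}\in\{0,1\}$ with
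\[
y_0=2,\qquad y_{k+1}=g(y_k)+u_k,\qquad \sum_{k<T}u_k=J,\qquad y_T>e^{J\pi}.
\]

\emph{Rescaling.} Put $x_k:=\rho^{k-T}y_k$ for $k\le T$ and $w_k:=\rho^{k+1-T}u_k$ for $k<T$. Since $\sin^2$ has period $\pi$, we have $f(x_k)=\rho^{k+1-T}g(y_k)$, and thus $x_{k+1}=f(x_k)+w_k$. An abstraction with parameters $\alpha',\beta,\rho$ would imply
\[
e^{J\pi}<x_T\le v_T=\alpha'\rho^Tx_0+\beta\sum_{k<T}\rho^{T-1-k}w_k=2\alpha'+\beta J,
\]
which is false for large $J$.
\end{proof}

\section{Application to $(m,K)$-Weak Execution}\label{sec:mk}

\begin{definition}[$(m,K)$-Weak Execution \cite{HR95}]
Let $\Sigma=\{0,1\}$, $K\in\N$, $m\in\{0,\dots,K\}$ and $\bar m:=K-m$. A mode sequence is \emph{$(m,K)$-weak} if any $K$ consecutive modes include at most $\bar m$ skips, that is, modes equal to $1$.
\end{definition}

\begin{theorem}[Main Theorem]\label{thm:main}
Let \eqref{eq:sys} have an abstraction with $\rho_0\le\rho_1$, and put $\tilde\rho:=\rho_0^{m/K}\rho_1^{\bar m/K}$. For $w_k\equiv0$ and every $(m,K)$-weak mode sequence,
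\begin{equation}\label{eq:main}
|x_k|\le\alpha\left(\frac{\rho_1}{\tilde\rho}\right)^{\bar m}\tilde\rho^{\,k}|x_0|\qquad\text{for all }k\text{ and }x_0.
\end{equation}
In particular, the system is exponentially stable if $\tilde\rho<1$.
\end{theorem}

\begin{proof}
By Definition~\ref{def:abs},
\[
|x_k|\le\alpha\tilde\rho^{\,k}|x_0|\prod_{i=0}^{k-1}\frac{\rho_{\sigma_i}}{\tilde\rho}.
\]
Any $K$ consecutive factors have product at most $\rho_0^m\rho_1^{\bar m}/\tilde\rho^K=1$, and each factor $\rho_0/\tilde\rho$ is at most $1$. Delete the first $K$ factors repeatedly until fewer than $K$ remain, and then delete those with $\sigma_i=0$. This does not decrease the product. What is left are the skips within one window, hence at most $\bar m$ factors $\rho_1/\tilde\rho\ge1$.
\end{proof}

\paragraph{Comparison with the Original Statement}
Theorem~7.2 of \cite{GRUR19} has the same hypotheses and the same rate, with the overshoot factor $\tilde\alpha:=(\rho_1/\rho_0)^{\bar m}$. Since
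\[
(\rho_1/\tilde\rho)^{\bar m}=\tilde\alpha^{m/K}\le\tilde\alpha,
\]
it follows from \eqref{eq:main}. This covers every abstraction, linear or nonlinear, including the Lyapunov-based ones of \cite[Theorem~6.3]{GRUR19}.

\begin{remark}[Sharpness]
Take $n=1$, $A_\sigma(x)=\rho_\sigma x$ and $\alpha=\beta=1$, and let $\bar m$ skips alternate with $m$ regular executions, beginning with the skips. This sequence is $(m,K)$-weak, and \eqref{eq:main} is an equality at all times $k=\bar m+\ell K$, $\ell\in\N_0$. So, as functions of $\rho_0,\rho_1,m,K$, neither the rate nor the overshoot factor at that rate can be lowered.
\end{remark}

Combining the two proofs gives a criterion stated directly in terms of the dynamics.

\begin{corollary}[Stability from Nominal Data]
Let $\Sigma=\{0,1\}$ and let Assumptions~\ref{ass:lip}--\ref{ass:dev} hold. Choose $r$ and $\beta$ as in Theorem~\ref{thm:exist}, and put $q:=1+\beta\gamma_1/r$. For $w_k\equiv0$ and every $(m,K)$-weak mode sequence,
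\[
|x_k|\le\alpha\,q^{m\bar m/K}\bigl(rq^{\bar m/K}\bigr)^k|x_0|.
\]
In particular, the system is exponentially stable if $r^Kq^{\bar m}<1$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:exist} provides an abstraction with $\rho_0=r$ and $\rho_1=rq\ge r$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

Given an abstraction, the $(m,K)$ criterion follows, with its best constant, by normalizing a product and deleting factors. Under global Lipschitz continuity, global nominal exponential stability and linearly bounded deviations, the abstraction follows from one induction. Linear systems keep their nominal rate. Nonlinear systems can come arbitrarily close to it, but in general they cannot attain it.

\begin{thebibliography}{GRUR19}

\bibitem[BCS18]{BCS18}
N.~Bof, R.~Carli and L.~Schenato. \emph{Lyapunov Theory for Discrete Time Systems}. Technical report, 2018. arXiv:1809.05289.

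\bibitem[GRUR19]{GRUR19}
M.~Gaukler, T.~Rheinfels, P.~Ulbrich and G.~Roppenecker. \emph{Convergence Rate Abstractions for Weakly-Hard Real-Time Control}. Technical report, 2019, revised June 2020. arXiv:1912.09871.

\bibitem[GW14]{GW14}
R.~Geiselhart and F.~R.~Wirth. \emph{Relaxed ISS Small-Gain Theorems for Discrete-Time Systems}. 2014. arXiv:1406.3224.

\bibitem[HBH99]{HBH99}
A.~Hassibi, S.~P.~Boyd and J.~P.~How. Control of asynchronous dynamical systems with rate constraints on events. In \emph{Proc.\ IEEE Conference on Decision and Control}, 1999, pp.~1345--1351.

\bibitem[HLA20]{HLA20}
M.~Hertneck, S.~Linsenmayer and F.~Allg\"ower. Stability analysis for nonlinear weakly hard real-time control systems. In \emph{Proc.\ 21st IFAC World Congress}, 2020. arXiv:2005.01345.

\bibitem[HLZ19]{HLZ19}
C.~Huang, W.~Li and Q.~Zhu. Formal verification of weakly-hard systems. In \emph{Proc.\ Hybrid Systems: Computation and Control}, 2019.

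\bibitem[Hor+16]{Hor16}
E.~P.~van Horssen et al. Performance analysis and controller improvement for linear systems with $(m,k)$-firm data losses. In \emph{Proc.\ European Control Conference}, 2016. doi:10.1109/ECC.2016.7810677.

\bibitem[HR95]{HR95}
M.~Hamdaoui and P.~Ramanathan. A dynamic priority assignment technique for streams with $(m,k)$-firm deadlines. \emph{IEEE Transactions on Computers} 44(12), 1995, pp.~1443--1451.

\bibitem[JP26]{JP26}
D.~S.~Jagt and M.~M.~Peet. \emph{Lyapunov Functions can Exactly Quantify Rate Performance of Nonlinear Differential Equations}. 2026. arXiv:2601.01538.

\bibitem[RS60]{RS60}
G.-C.~Rota and G.~Strang. A note on the joint spectral radius. \emph{Indagationes Mathematicae} 22, 1960, pp.~379--381.

\bibitem[Vrk59]{Vrk59}
I.~Vrko\v{c}. Integral stability (in Russian). \emph{Czechoslovak Mathematical Journal} 9, 1959.

\bibitem[Yos66]{Yos66}
T.~Yoshizawa. \emph{Stability Theory by Liapunov's Second Method}. Mathematical Society of Japan, 1966.

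\end{thebibliography}

\end{document}
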